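# Unitarity limits of accumulated Jacobi rotations

Claude

*Autonomous unpublished manuscript*

**Abstract.** How close to unitary can the eigenvector matrix of the classical Jacobi method be made by improving its rotations? The question is answered here in the spectral norm, up to a constant factor, for rotations that are stored as a real cosine and a complex sine with unit roundoff $\varepsilon$ and are multiplied exactly. Let the order $n$ be even, with $1\ll n\le\varepsilon^{-1/7}$, and let at most $n^2\ln(1/\varepsilon)$ steps be taken. On an explicit band matrix, after $2n-4$ or more steps, *every* choice of $O(\varepsilon)$-accurate rotations (real on real input) leaves a departure from unitarity of at least $(1/4-o(1))\sqrt n\,\varepsilon$, even if the columns are rescaled afterwards. On any Hermitian matrix, re-rounding the cosines alone achieves $60\sqrt n\,\varepsilon$. Novaković's `xJAEV2` rotations, and correctly rounded ones, can leave $(1/2-o(1))\,n\varepsilon$.

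## 1. Introduction

A Jacobi rotation $U$ of order $n$ and its floating-point approximation $\widetilde U$ differ from the identity only in a plane $(i,j)$, where they are

$$
\begin{bmatrix}c&-\bar s\\ s&c\end{bmatrix},\quad
\begin{bmatrix}\tilde c&-\bar{\tilde s}\\ \tilde s&\tilde c\end{bmatrix},\qquad
c=\cos\varphi,\quad s=\mathrm e^{\mathrm i\alpha}\sin\varphi,\quad |\varphi|\le\pi/4. \tag{1}
$$

Here $\tilde c$, $\Re\tilde s$, and $\Im\tilde s$ are floating-point numbers. The *defect* of $\widetilde U$ is $\Delta=(\tilde c^2+|\tilde s|^2-1)/\varepsilon$.

Novaković's routine `xJAEV2` [1] computes $\tilde c$ and the components of $\tilde s$ with relative errors of at most about $6\varepsilon$ and $19\varepsilon$, respectively. In his tests its extreme defects are about half of LAPACK's. It also makes the eigenvector matrix of the classical (largest pivot) Jacobi method more nearly unitary [1, Fig. 3]. The subject here is how far this last improvement can be taken by any routine for the rotations.

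The main result, Theorem 1, is a lower bound of order $\sqrt n\,\varepsilon$ on the departure from unitarity of the exact product of the stored rotations. It applies even to a routine that has unlimited internal precision, knows the whole run in advance, and gives up some accuracy to make the defects cancel. Theorem 2 shows that this order is attainable. Proposition 1 shows that `xJAEV2` and correct rounding both miss it by a factor of order $\sqrt n$. All three require $n$ and the number of steps to be at most small powers of $1/\varepsilon$.

The classical upper bounds are linear in the number of rotations, or of stages of disjoint rotations [2, 3]. Hénon and Petit [4] reduce the drift of a repeated rotation by seeking representable pairs with a tiny defect. Pereira, Lotfi, and Langou [5] study the bias of LAPACK's rotations and the statistics of their products. Carraro and Tudisco [6] relate the mean drift of an accumulated product to the individual defects. No earlier lower bound that grows with $n$ and covers all roundings is known to the author. The upper bounds below apply known vector balancing methods [7–11].

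The arithmetic is binary, with $p$ significant bits, $\varepsilon=2^{-p}$, and no underflow or overflow. The floating-point numbers in $[1/2,1]$ are thus the multiples of $\varepsilon$ in that interval. The spectral norm is $\|\cdot\|$, and all constants in $O(\cdot)$ are absolute. Representations other than (1), such as Rutishauser's [12], are not covered.

## 2. Floating-point computation of the eigenvector matrix

Let $K\ge1$. A *$K$-run* of length $N$ on a Hermitian matrix $A=A_0$ consists of the following steps, for $k=1,\dots,N$.

1. An off-diagonal element of $A_{k-1}$ of the largest modulus is chosen, with ties broken arbitrarily. Let $U_k$ be an exact Jacobi rotation that annihilates it.
2. Any floating-point rotation $\widetilde U_k$ in the same plane with $\|\widetilde U_k-U_k\|\le K\varepsilon$ is stored. Its defect is $\Delta_k$.
3. The next iterate is $A_k=U_k^*A_{k-1}U_k+F_k$, where $F_k$ is Hermitian and $\|F_k\|_F\le K\varepsilon\|A\|$.

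If $A$ is real, all these matrices are required to be real. A step changes only two rows and columns. Hence, while $N\varepsilon$ is small, the usual floating-point implementation with `xJAEV2` gives a $K$-run with $K=O(1)$.

Let $\Pi_k$ be the diagonal projector onto the $k$th plane, and put

$$
V=\widetilde U_1\cdots\widetilde U_N,\qquad Q_k=U_1\cdots U_k,\qquad P_k=Q_k\Pi_kQ_k^*=Q_{k-1}\Pi_kQ_{k-1}^*. \tag{2}
$$

The product $V$ is exact, so $V^*V-I$ is the loss of unitarity caused by the rotations themselves.

Listing 1 is one of the rules analyzed in Theorem 2. It keeps the computed sines and the iterates $A_k$, and replaces only the cosines that enter $V$. Each cosine is chosen to bring the mean squared norm of the two pivot columns back to one, to first order, and is then rounded at random. The auxiliary quantities are taken to be exact, and a step costs $O(n)$ operations.

**Listing 1.** Rounding of the cosines with error feedback.

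```
Y = 0;                          // Hermitian, of order n
for (k = 1; k <= N; ++k) {      // (i,j) is the plane of U_k
  t_k = -(Y[i][i] + Y[j][j]) / 2;
  w = 1 + ε * t_k - |s~_k|^2;
  lo = largest floating-point number <= sqrt(w);  hi = nextup(lo);
  c~_k = hi with probability (w - lo^2) / (hi^2 - lo^2), else lo;
  Y = U_k^* Y U_k + Δ_k Π_k;
}
```

## 3. Rounding error analysis

Lemma 1 reduces the departure from unitarity to a weighted sum of projectors.

**Lemma 1.** *Let $\widetilde U_k$ and $U_k$ be rotations as in (1), in the same plane, with $\|\widetilde U_k-U_k\|\le K\varepsilon$ and $KN\varepsilon\le1$. Then $|\Delta_k|\le3K$ and $\|V-Q_N\|=O(KN\varepsilon)$. With $E=\sum_k\Delta_kP_k$,*

$$
VV^*=I+\varepsilon E+O((KN\varepsilon)^2),\qquad V^*V=I+\varepsilon Q_N^*EQ_N+O((KN\varepsilon)^2), \tag{3}
$$

*where the remainders are bounded in the Frobenius norm.*

*Proof.* Put $G_k=U_k^*\widetilde U_k-I$, so that $\|G_k\|\le K\varepsilon$ and $\|G_k\|_F\le\sqrt2K\varepsilon$. From $\widetilde U_k^*\widetilde U_k=I+\varepsilon\Delta_k\Pi_k$ it follows that
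$$G_k+G_k^*+G_k^*G_k=\varepsilon\Delta_k\Pi_k,$$
which bounds $\Delta_k$. The other claims follow by expanding
$$V=(I+Q_1G_1Q_1^*)\cdots(I+Q_NG_NQ_N^*)\,Q_N.\qquad\square$$

The matrix for the lower bound has order $n=2m+2$, where $m\ge4$. Let $\gamma$ be the power of two in $[1/m,2/m)$, and set
$$\lambda_r=(2m-r)\gamma\in[1,4)\quad(1\le r\le m),\qquad \tau=2^{-5/4}\sqrt\varepsilon .$$
Let $A$ be symmetric and block tridiagonal, with $2\times2$ blocks indexed from $0$ to $m$:

$$
A_{[0,0]}=0,\qquad
A_{[r-1,r]}=\lambda_r\begin{bmatrix}1&1\\-1&-1\end{bmatrix},\qquad
A_{[r,r]}=\begin{bmatrix}\mathrm{fl}(16\tau\lambda_r)&0\\0&0\end{bmatrix},\qquad 1\le r\le m. \tag{4}
$$

Its elements are representable if $n\varepsilon\le1$. Without the diagonal, it is a weighted real form of Creutz's ladder [13], which has a null vector $x$ supported at one end.

The Jacobi method moves along this ladder by angles near $\pm\pi/4$. It repeatedly spreads $x$ over four columns of $Q_k$ and gathers it back into two. The small diagonal shifts the angles just enough that certain pairs of defects cannot be equal. Each such pair leaves an error between $x$ and a new direction. These errors add up in a single row, as in the standard $\sqrt n$ example of matrix discrepancy.

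**Theorem 1.** *There is an absolute constant $C$ such that, for every $K$-run of length $N\ge2n-4$ on the matrix (4) and every diagonal matrix $D$,*

$$
\|(VD)^*(VD)-I\|\ge\Big(\frac14-C\omega\Big)\sqrt n\,\varepsilon,\qquad \omega=\frac1n+KnN\sqrt\varepsilon. \tag{5}
$$

*Proof.* By enlarging $C$, it may be assumed that $\omega$ is smaller than any given absolute constant. Since $N\ge n$,
$$Kn^2\tau\le KnN\tau\le\omega,\qquad KN\varepsilon=O(\omega\tau).$$

For $0\le r\le m$ let $f_r=(e_{2r+1}+e_{2r+2})/\sqrt2$ and $y_r=(e_{2r+1}-e_{2r+2})/\sqrt2$, and let $x=f_0$. Define

$$
L=\sum_{r=1}^mL_r,\qquad L_r=2\lambda_r(y_{r-1}f_r^T+f_ry_{r-1}^T),\qquad B=16\sum_{r=1}^m\lambda_re_{2r+1}e_{2r+1}^T .
$$

Then $Lx=0$, the norms of $L$, $B$, and $A$ are $O(1)$, and $A$ is $L+\tau B$ with its diagonal rounded. Collecting this rounding and the errors $F_l$ gives

$$
A_k=Q_k^T(L+\tau B+H_k)Q_k,\qquad \|H_k\|_F=O(\omega\tau),\qquad 0\le k\le N. \tag{6}
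$$

*The ideal process.* A *frame* is an orthonormal basis, taken up to order and signs. The *coupling* of two of its vectors $q,q'$ is $|q^TLq'|$. An *ideal step* takes a pair $u,v$ with the largest coupling and replaces it by $(u\pm v)/\sqrt2$. In all the steps below $u^TLu=v^TLv$, so the two new vectors have zero coupling.

Starting from the standard frame, the ideal process goes through $m$ stages of four steps. In stage $r$ write $\lambda=\lambda_r$, $y=y_{r-1}$, and $f=f_r$. By induction, the stage starts from the frame consisting of

- the eigenvectors $(y_{l-1}\pm f_l)/\sqrt2$ of $L$, for $1\le l<r$;
- four *active* vectors, $(x\pm y)/\sqrt2$ and $(f\pm y_r)/\sqrt2$;
- the vectors $e_i$ with $i\ge2r+3$.

The active vectors span $W=\operatorname{span}\{x,y,f,y_r\}$, and the compression of $L$ to $W$ is $L_r$. Every active vector $q$ that arises during the stage satisfies $|q^Ty_r|\le1/\sqrt2$. A pair that is not wholly active therefore has coupling at most $\lambda_{r+1}\le\lambda-1/m$, or zero if $r=m$.

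Initially, each of $(x\pm y)/\sqrt2$ has coupling $\lambda$ with each of $(f\pm y_r)/\sqrt2$, and the other two active couplings vanish. Whichever of the four pairs is taken, a sign $\zeta$ can be fixed so that this pair is one of

$$
u_\sigma=\frac{x+\sigma y}{\sqrt2},\qquad v_\sigma=\frac{\sigma f+z}{\sqrt2},\qquad \sigma=\pm1,\quad z=\zeta y_r .
$$

After that step, the pair $(u_{-\sigma},v_{-\sigma})$ still has coupling $\lambda$, while the other active couplings are at most $\lambda/\sqrt2$. So this pair is taken next. The active vectors are then

$$
g_{\sigma\rho}=\tfrac12(x+\sigma y+\sigma\rho f+\rho z),\qquad
g_{\sigma\rho}^TLg_{\sigma'\rho'}=\tfrac12\lambda\sigma\sigma'(\rho+\rho'),\qquad \sigma,\rho=\pm1.
$$

The only nonzero active couplings are those of the two pairs $(g_{+\rho},g_{-\rho})$, and both equal $\lambda$. The step on such a pair produces $(x+\rho z)/\sqrt2$ and $(y+\rho f)/\sqrt2$, which are eigenvectors of $L_r$. The two pairs are therefore taken in some order, and the frame for stage $r+1$ results.

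After $4m=2n-4$ steps the frame consists of eigenvectors of $L$. Before each of these steps, every coupling that is not the largest is smaller than the largest by at least $1/m$.

*The run follows the ideal process.* The following is proved by induction on $k\le4m$. There are ideal steps on pairs $(u^{(l)},v^{(l)})$ and angles $|\eta_l|\le5\tau$, for $l\le k$, such that the columns of $Q_k$ form the image of the $k$th ideal frame under

$$
T_k=\exp(\eta_1J_1)\cdots\exp(\eta_kJ_k),\qquad J_l=v^{(l)}u^{(l)T}-u^{(l)}v^{(l)T}.
$$

Suppose this holds for $k-1$, and put $S=\sum_{l<k}\eta_lJ_l$. Then $\|S\|=O(n\tau)$ and $T_{k-1}=I+S+O(n^2\tau^2)$. By (6), $A_{k-1}$ is the matrix, in the ideal frame, of

$$
\hat A=T_{k-1}^T(L+\tau B+H_{k-1})T_{k-1}=L+\tau B+LS-SL+O(\omega\tau).
$$

In particular, $\|\hat A-L\|=O(n\tau)=O(\omega/n)<1/(2m)$. The pivot therefore corresponds to a pair $u,v$ with the largest coupling, which is taken as the $k$th ideal pair.

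The compression of $\hat A$ to the plane of $u$ and $v$ has the eigenvectors $\exp(\eta_kJ_k)(u\pm v)/\sqrt2$, where
$$\tan2\eta_k=\frac{v^T\hat Av-u^T\hat Au}{2u^T\hat Av},\qquad |\eta_k|<\pi/4.$$
Since $\exp(\eta_kJ_k)$ fixes the other frame vectors, $Q_k$ has the required form. Also,

$$
\eta_k=\frac{d(v)-d(u)}{4u^TLv}+O(\omega\tau),\qquad d(q)=\tau q^TBq+2(Lq)^TSq. \tag{7}
$$

It remains to evaluate (7) in stage $r$. Let $q\in\{u,v\}$. The vector $Lq-L_rq$ is zero or a multiple of $f_{r+1}$, which is orthogonal to all planes used so far. Hence $(Lq)^TSq=(L_rq)^TSq$, and only the compression of $S$ to $W$ matters.

An earlier step $l$ of the same stage contributes nothing to $(Lq)^TSq$. Indeed, either $q$ is orthogonal to its plane, or $q$ is one of its outputs. In the latter case $\pm J_lq$ is the other output, which has zero coupling with $q$.

The planes of the earlier stages are orthogonal to $f$ and $z$. Their part of $S$ thus compresses to $\kappa_r(yx^T-xy^T)$ for some scalar $\kappa_r$, with $\kappa_1=0$. It follows that

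$$
d(q)=\tau q^TBq+4\kappa_r\lambda\,(f^Tq)(x^Tq).
$$

With the convention $\lambda_0=0$,

$$
u_\sigma^TBu_\sigma=4\lambda_{r-1},\qquad v_\sigma^TBv_\sigma=8\lambda(1+\sigma\zeta),\qquad g_{\sigma\rho}^TBg_{\sigma\rho}=2\lambda_{r-1}+4\lambda(1+\sigma\zeta).
$$

Denote the angles for $(u_\sigma,v_\sigma)$ and $(g_{+\rho},g_{-\rho})$ by $\eta_{r,\sigma}$ and $\eta'_{r,\rho}$. The values of $u^TLv$ for these pairs are $\lambda$ and $-\rho\lambda$, so (7) gives

$$
\eta_{r,\sigma}=\Big(2+2\sigma\zeta-\frac{\lambda_{r-1}}{\lambda_r}\Big)\tau+O(\omega\tau),\qquad
\eta'_{r,\rho}=2\rho\zeta\tau+\frac{\kappa_r}2+O(\omega\tau). \tag{8}
$$

The number $z^TJ_lx$ is $1/2$ for the first two steps of stage $r$. It is zero for the last two, and for all earlier stages. Therefore

$$
\kappa_{r+1}=\zeta(\eta_{r,+}+\eta_{r,-})/2. \tag{9}
$$

The first formula in (8) does not involve $\kappa_r$, so the errors in (8) and (9) are not amplified from stage to stage. In particular, $|\kappa_r|\le2\tau+O(\omega\tau)$, and every angle has modulus at most $4\tau+O(\omega\tau)\le5\tau$. This closes the induction.

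For $r\ge2$ one has $\lambda_{r-1}/\lambda_r=1+O(\omega)$. Thus $\eta_{r,\sigma}=(1+2\sigma\zeta)\tau+O(\omega\tau)$ and $|\kappa_{r+1}|=\tau+O(\omega\tau)$. Since $4\tau^2=\varepsilon/\sqrt2$, for $r\ge3$

$$
\frac{\eta_{r,+}^2-\eta_{r,-}^2}{\varepsilon}=\pm\sqrt2+O(\omega),\qquad
\frac{(\eta'_{r,+})^2-(\eta'_{r,-})^2}{\varepsilon}=\pm\frac1{\sqrt2}+O(\omega). \tag{10}
$$

*The possible defects.* For $k\le4m$, the moduli of the cosine and the sine of $U_k$ are $\cos(\pi/4+\eta_k)$ and $\sin(\pi/4+\eta_k)$, in some order. Both $|\tilde c_k|$ and $|\tilde s_k|$ lie in $[1/2,1]$, so their sum is $\nu_k\varepsilon$ for an *integer* $\nu_k$. Moreover,

$$
\nu_k\varepsilon=\sqrt2+O(K\varepsilon),\qquad |\tilde c_k|-|\tilde s_k|=\pm\sqrt2\,\eta_k+O(K\varepsilon).
$$

Substitute these into the identity

$$
\tilde c_k^2+\tilde s_k^2=\sqrt2\,\nu_k\varepsilon-1+\tfrac12(\nu_k\varepsilon-\sqrt2)^2+\tfrac12(|\tilde c_k|-|\tilde s_k|)^2 .
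$$

The result is $\Delta_k=\sqrt2\,\nu_k-2/\varepsilon+\eta_k^2/\varepsilon+O(\omega)$. Index the defects in the same way as the angles. By (10), for $r\ge3$ and whatever rotations have been stored,

$$
\Delta_{r,+}-\Delta_{r,-}\in\sqrt2\,\mathbb Z+O(\omega),\qquad
\Delta'_{r,+}-\Delta'_{r,-}\in\sqrt2\,\big(\mathbb Z+\tfrac12\big)+O(\omega). \tag{11}
$$

*The first $4m$ rotations.* Let $P_k^\circ$ be the projector onto the $k$th ideal plane, and let $E^\circ=\sum_{k\le4m}\Delta_kP_k^\circ$. Since $P_k=T_kP_k^\circ T_k^T$,

$$
\Big\|\sum_{k\le4m}\Delta_kP_k-E^\circ\Big\|=O(Kn^2\tau)=O(\omega).
$$

In stage $r$, the vector $P_k^\circ x$ equals $(x+\sigma y_{r-1})/2$ for the pair $(u_\sigma,v_\sigma)$, and $(x+\rho\zeta y_r)/2$ for the pair $(g_{+\rho},g_{-\rho})$. Hence, for $3\le r\le m-1$,

$$
b_r:=x^TE^\circ y_r=\pm\tfrac12(\Delta'_{r,+}-\Delta'_{r,-})+\tfrac12(\Delta_{r+1,+}-\Delta_{r+1,-}),
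$$

and (11) gives $|b_r|\ge1/(2\sqrt2)-O(\omega)$. Define the unit vector
$$w=(m-3)^{-1/2}\sum_{r=3}^{m-1}\operatorname{sign}(b_r)\,y_r .$$
As $m-3=(n-8)/2$,

$$
x^T\Big(\sum_{k\le4m}\Delta_kP_k\Big)w\ge\Big(\frac14-O(\omega)\Big)\sqrt n. \tag{12}
$$

*The later rotations and the scaling.* The last ideal frame diagonalizes $L$, and $\|T_{4m}-I\|_F=O(n\tau)$. By (6), the off-diagonal part of $A_{4m}$ has Frobenius norm $O(n\tau)$. A further step increases this norm by at most $\|F_k\|_F$. Using (6) again, $Q_k^TLQ_k$ is within $O(n\tau)$ of a diagonal matrix for all $k\ge4m$.

Since $Lf_{r+1}=2\lambda_{r+1}y_r$, there is a vector $h$ with $w=Lh$ and $\|h\|\le1/2$. Let $X=Q_k\Theta Q_k^T$, where $\Theta$ is diagonal and $k\ge4m$. From $Lx=0$,

$$
|x^TXw|=|x^T(XL-LX)h|=O(n\tau\|\Theta\|). \tag{13}
$$

Taking $\Theta=\Delta_k\Pi_k$ shows that all later steps together change the left side of (12) by $O(KNn\tau)=O(\omega)$. So (12) holds for the whole sum $E$.

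Finally, assume $\|(VD)^*(VD)-I\|\le\sqrt n\,\varepsilon$, since otherwise (5) holds. The diagonal of this matrix and Lemma 1 show that $\Theta=DD^*-I$ has norm $O(KN\varepsilon)$. Then

$$
(VD)(VD)^*-I=\varepsilon E+Q_N\Theta Q_N^T+O((KN\varepsilon)^2).
$$

Multiply by $x^T$ on the left and by $w$ on the right. By (13) and the definition of $\omega$, the last two terms contribute $O(\omega\varepsilon)$. The matrices $(VD)(VD)^*$ and $(VD)^*(VD)$ have the same eigenvalues, so (5) follows. $\square$

Theorem 2 gives the matching upper bound. It holds for any pivot strategy, and within its range of $N$ the bounds on $V^*V-I$ are uniform in $N$.

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. Let $U_1,\dots,U_N$ be fixed Jacobi rotations of order $n\ge2$, and let $\tilde s_k$ be fixed floating-point sines with $|\tilde s_k-s_k|\le K\varepsilon$, where $K\ge1$ and $KN^{3/2}\sqrt\varepsilon\le c_0$. Let $c_k^-<c_k^+\le1$ be adjacent floating-point numbers enclosing $\sqrt{1-|\tilde s_k|^2}$, so that $c_k^\pm=c_k+O(K\varepsilon)$.*

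*(a) Some choice of $\tilde c_k\in\{c_k^-,c_k^+\}$ gives $\|V^*V-I\|\le60\sqrt n\,\varepsilon$.*

*(b) Some, possibly different, such choice makes every element of $V^*V-I$ at most $22\varepsilon$ in modulus.*

*(c) The cosines from Listing 1 give $\|V^*V-I\|\le21\sqrt n\,\varepsilon$ with probability at least $1-2\mathrm e^{-n}$, and*
$$\mathbb E\|V^*V-I\|_F\le4\min\{\sqrt N,n\}\,\varepsilon.$$
*For $0<\delta<1$, they all satisfy $|\tilde c_k-c_k|=O\big(K+\sqrt{\ln(2N/\delta)}\big)\varepsilon$ with probability at least $1-\delta$.*

*Proof.* Regard the Hermitian matrices as a real Euclidean space of dimension $n^2$, with $\langle X,Y\rangle=\operatorname{tr}(XY)$. Then $\|P_k\|_F^2=2$. Call a random element $Z$ *$\beta$-subgaussian* if $\mathbb E\exp\langle X,Z\rangle\le\exp(\beta^2\|X\|_F^2/2)$ for all $X$.

For such a $Z$ and a unit vector $q$, $\Pr(|q^*Zq|>t)\le2\exp(-t^2/(2\beta^2))$. The unit sphere of $\mathbb C^n$ has a $1/4$-net with at most $9^{2n}$ points, and $\|Z\|$ is at most twice the maximum of $|q^*Zq|$ over the net. A union bound gives

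$$
\Pr\big(\|Z\|>\tfrac{20}3\beta\sqrt n\big)\le2\cdot81^n\mathrm e^{-50n/9}\le2\mathrm e^{-n}<1. \tag{14}
$$

In all three cases $\|\widetilde U_k-U_k\|=O((K+\sqrt N)\varepsilon)$; for (c) this is shown below. If $c_0$ is small, the remainders in (3) are thus at most $\varepsilon/2$, and it suffices to bound $E$.

(a) The two candidates for $\Delta_k$ enclose zero and differ by $c_k^-+c_k^+\le2$. They can be written as $h_k(\chi_k-\chi_k^0)$, where $\chi_k=\pm1$ is the choice, and $0<h_k\le1$ and $\chi_k^0\in[-1,1]$ are fixed. Hence

$$
Q_N^*EQ_N=\sqrt2\sum_k(\chi_k-\chi_k^0)X_k,\qquad X_k=h_kQ_N^*P_kQ_N/\sqrt2,\qquad\|X_k\|_F\le1. \tag{15}
$$

For any vectors $X_k$ of norm at most one and any $\chi^0\in[-1,1]^N$, the Gram–Schmidt walk [7, Theorem 1.3] samples signs for which $\sum_k(\chi_k-\chi_k^0)X_k$ is $\sqrt{40}$-subgaussian. Apply (14) with $\beta=\sqrt{80}$, and note that $\frac{20}3\sqrt{80n}+\frac12\le60\sqrt n$.

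(b) Guo, Fang, and Lu [8] have proved that every finite family of real vectors of Euclidean norm at most one has a signed sum of $\ell_\infty$ norm less than $3\sqrt{2\pi}$. If every subfamily has a signed sum of $\ell_\infty$ norm at most $b$, then by [9] every $\chi^0\in[-1,1]^N$ admits signs with $\|\sum_k(\chi_k-\chi_k^0)X_k\|_\infty\le2b$.

Use these results in (15), with the orthonormal coordinates $Z_{ii}$, $\sqrt2\,\Re Z_{ij}$, and $\sqrt2\,\Im Z_{ij}$, $i<j$. Every element of $Q_N^*EQ_N$ then has modulus at most $12\sqrt\pi<21.5$.

(c) Let $E_k=\sum_{l\le k}\Delta_lP_l$. After step $k$ of Listing 1, $Y=Q_k^*E_kQ_k$. Thus $t_k=-\langle E_{k-1},P_k\rangle/2$, and

$$
E_k=\mathcal R_kE_{k-1}+\xi_kP_k,\qquad \xi_k=\Delta_k-t_k,
$$

where $\mathcal R_k$ projects orthogonally onto the complement of $P_k$. This is the recursion of stochastic path following quantization [10], which is closely related to the self-balancing walk [11].

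Given the past, $\xi_k$ has mean zero. Provided that `lo` and `hi` lie in $[1/2,1.06]$, it takes values in an interval of length at most $3\sqrt2$. The proviso holds by induction. Indeed, $\|E_k\|_F^2\le\|E_{k-1}\|_F^2+2\xi_k^2\le36k$ gives $|t_{k+1}|\le5\sqrt N$, and $\varepsilon\sqrt N$ is small. It also follows that $\tilde c_k=c_k+O((K+|t_k|)\varepsilon)$.

Suppose that $E_{k-1}$ is $3$-subgaussian. By Hoeffding's lemma,

$$
\mathbb E\exp\langle X,E_k\rangle\le\exp\big(\tfrac92\|\mathcal R_kX\|_F^2+\tfrac94\langle X,P_k\rangle^2\big)=\exp\big(\tfrac92\|X\|_F^2\big).
$$

So every $E_k$ is $3$-subgaussian, and (14) gives the spectral bound. Each of the $n^2$ coordinates of $E$ has second moment at most $9$, and $\mathbb E\xi_k^2\le9/2$. Hence $\mathbb E\|E\|_F^2\le9\min\{N,n^2\}$. Finally, $\Pr(|t_k|>t)\le2\exp(-t^2/9)$, and a union bound over $k$ gives the accuracy of the cosines. $\square$

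In exact arithmetic, $n^2\ln(1/\varepsilon)$ classical steps reduce the off-diagonal norm to at most $\varepsilon$ times its initial value. Let $2n-4\le N\le n^2\ln(1/\varepsilon)$, and let even $n\to\infty$ with $n\le\varepsilon^{-1/7}$. Then $\omega\to0$ and the hypothesis of Theorem 2 eventually holds, even for $K$ as large as $\varepsilon^{-1/15}$. Replacing the cosines as in (a) turns a $K$-run into an $O(K)$-run. In this range, the best departure from unitarity that can be guaranteed therefore lies between

$$
\big(\tfrac14-o(1)\big)\sqrt n\,\varepsilon\qquad\text{and}\qquad60\sqrt n\,\varepsilon.
$$

## 4. Examples

Proposition 1 shows that accuracy of the individual rotations does not suffice to reach this order. It uses the familiar effect that a cosine rounded to one lengthens both pivot columns.

**Proposition 1.** *Let $a_{ii}=i$ and $a_{ij}=\mathrm{fl}(\theta|i-j|)$ for $i\ne j$, where $\theta=\sqrt{\varepsilon/2}$. Consider a $K$-run of length $N\ge n(n-1)/2$ on this matrix, in which the cosines are correctly rounded or are computed by `xJAEV2`. With $\omega$ as in (5),*

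$$
\|V^TV-I\|\ge n^{-1/2}\|V^TV-I\|_F\ge\big(\tfrac12-O(\omega)\big)n\varepsilon.
$$

*Proof.* Again $\omega$ may be assumed small. By induction, each element of $A_k$ is within $O(kKn\varepsilon)=O(\omega\theta)$ of zero if it has been a pivot, and of its initial value otherwise. Indeed, under this hypothesis the next rotation has
$$|\tan\varphi|\le|a_{ij}|/|a_{ii}-a_{jj}|\le\theta(1+O(\omega)).$$
It changes each non-pivot element by $O(n\theta^2)$, and the update error is $O(Kn\varepsilon)$.

The first $n(n-1)/2$ pivots are therefore distinct, and have $|\tilde s_k|=\theta(1+O(\omega))$. In every step $\tan^2\varphi<3\varepsilon/4$, so the correctly rounded cosine is $1$. The tangent $\tilde t$ computed by `xJAEV2` has relative error $O(\varepsilon)$ [1, Eq. (9)]. Hence $\mathrm{fl}(1+\tilde t^2)=1$, and that routine also returns $\tilde c_k=1$.

Thus $\det V=\prod_k(1+\tilde s_k^2)$. The inequality of arithmetic and geometric means gives

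$$
\operatorname{tr}(V^TV)/n\ge(\det V)^{2/n}\ge1+(n-1)\theta^2(1-O(\omega)).
$$

The claim follows from $\|Z\|\ge n^{-1/2}\|Z\|_F\ge\operatorname{tr}(Z)/n$. $\square$

Proposition 2 shows that the Frobenius bound in Theorem 2(c) also has the optimal order when arbitrary sequences of rotations are allowed.

**Proposition 2.** *Let $N=3M$, where $1\le M\le\binom{n-1}2$, and let $K\ge1$. There are $N$ Jacobi rotations of order $n$ such that any approximations (1) to them with errors at most $K\varepsilon$ satisfy*
$$\|V^*V-I\|_F\ge\big(1-O(KN^2\sqrt\varepsilon)\big)\sqrt{N/6}\;\varepsilon.$$

*Proof.* Assume that $KN^2\sqrt\varepsilon$ is small, and choose $M$ distinct pairs $i<j<n$. For each pair, rotate the plane $(i,j)$ by $\pi/4$, then $(i,n)$ by $\sqrt\varepsilon$, and then $(i,j)$ by $-\pi/4$. Up to $O(N\sqrt\varepsilon)$, the projectors $P_k$ of the two outer rotations are diagonal, and that of the middle one is $\frac12(e_i+e_j)(e_i+e_j)^T+e_ne_n^T$.

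The middle rotation has $\tilde c=1+\nu\varepsilon$ with an integer $\nu=O(K)$, and $|\tilde s|^2=\varepsilon+O(K\varepsilon^{3/2})$. Its defect is $2\nu+1+O(K\sqrt\varepsilon)$. Hence $2M$ elements of $E$ have modulus at least $1/2-O(KN^2\sqrt\varepsilon)$, and (3) gives the claim. $\square$

Whether a run of the classical method can itself force a departure of order $n\varepsilon$ in the Frobenius norm, for every rounding, remains open. The constants $C$ and $c_0$ have not been evaluated, and no numerical tests are reported.

Forming $V$ in working precision adds errors of its own. The standard rounding model allows them to be zero, so no worst-case bound in that model can be smaller than (5). No claim is made about a particular execution that accumulates $V$ with rounding to nearest.
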